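# Short proofs for order $p$ quantum Wasserstein distances and their complexity transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beatty and Stilck França extended metrics on pure states to quantum Wasserstein distances, and showed that the extension of Nielsen's complexity metric undergoes a phase transition on subsystems of random states. Their proof uses the approximation of geodesics by circuits, the Solovay–Kitaev theorem, randomised nets and Page's entropy estimate. We give a short proof which needs none of these. It rests on a first-order Taylor expansion, the volume of a ball of pure states and one second moment. The bounds also improve: the typical low-rank distance on $n$ qubits rises from about $2^{n/3}$ to about $2^{n/2}$, and a further argument places the transition at half the total system. We also give a short, dimension-free proof that the distances are uniformly continuous.

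## I. Introduction

Optimal transport turns a distance between points into a distance between probability measures. Several quantum versions of this construction are now in use, and are surveyed in [Bea25]. The version of Beatty and Stilck França [BF26] starts from an arbitrary metric $d$ on pure states and minimises an average cost over separable couplings. This produces a quantity $W_p^d$ for each order $p$.

The headline result of [BF26] concerns the distance $W_1^C$ built from Nielsen's complexity metric [Nie06]. Take two independent random pure states and keep $n$ qubits of each. If these qubits form a fixed fraction of the system greater than one half, the reduced states are exponentially far apart. If they form a small enough fraction, the reduced states are exponentially close. No statement in [BF26] is labelled a theorem, and we take this phase transition as its main theorem.

In this work we prove the transition directly from the definitions. The low-rank regime, where most of the difficulty lies, comes down to two observations. First, a short piece of a path of unitaries is close to an *average* of gates from a small explicit set. An average is enough, because we only need one circuit with a large overlap. Second, if two subspaces nearly meet, then random vectors drawn from them have a definite chance of being close. For independent random subspaces, these vectors are simply independent random states.

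We also treat the general results of [BF26] which make $W_p^d$ a faithful, continuous extension of $d$. Among these, uniform continuity has a long proof, which we replace by a single inequality. The separate results of [BF26] on dual norms, the Hamming geometry and further applications are not discussed.

## II. Basic concepts and notation

### A. Quantum information framework

Let $\mathcal H$ be a separable Hilbert space, and let $\mathbb P\mathcal H$ be its set of unit vectors modulo phase. The trace distance is $d_1(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. On pure states it satisfies $d_1(\psi,\varphi)^2=1-|\langle\psi|\varphi\rangle|^2$.

If $x$ is a uniformly random unit vector in $\mathbb C^k$, the squared moduli of its coordinates are uniform on the simplex. Hence, for any fixed unit vector $v$,
$$
\Pr[d_1(x,v)\le r]=r^{2(k-1)},\qquad 0<r\le1. \tag{1}
$$
A **random state on $\mathbb C^D$ with auxiliary dimension $s$** is the marginal of a uniformly random unit vector in $\mathbb C^D\otimes\mathbb C^s$. Its law is unitarily invariant. For $s\le D$ it almost surely has rank $s$, so its support is a uniformly random $s$-dimensional subspace.

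### B. Quantum optimal transport

**Definition 1** ([BF26])**.** A **transport plan** between states $\rho$ and $\sigma$ is a countable family $Q=\{(q_j,\psi_j,\varphi_j)\}$ with $q_j>0$ such that
$$
\sum_j q_j|\psi_j\rangle\langle\psi_j|=\rho,\qquad \sum_j q_j|\varphi_j\rangle\langle\varphi_j|=\sigma .
$$
For a metric $d$ on $\mathbb P\mathcal H$ and $1\le p<\infty$, set
$$
T_p^d(Q)=\sum_j q_j\,d(\psi_j,\varphi_j)^p,\qquad W_p^d(\rho,\sigma)=\inf_Q T_p^d(Q)^{1/p}.
$$

Write $\operatorname{diam}_d$ for the diameter of $\mathbb P\mathcal H$. Two positive operators of equal trace $\ell$ can always be joined at cost at most $\ell\operatorname{diam}_d^p$, by taking the product of their spectral decompositions. Weighted unions of plans are plans, so $W_1^d$ is jointly convex.

### C. Complexity geometry

Here $\mathcal H=(\mathbb C^2)^{\otimes n}$ and $D=2^n$. Expand a traceless Hermitian operator in Pauli strings as $H=\sum_P h_PP$. Let $w(P)$ be the number of non-identity factors of $P$. Split $H=H_{\rm lo}+H_{\rm hi}$ into the terms with $w(P)\le2$ and those with $w(P)\ge3$.

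**Definition 2** ([Nie06, DN08, BF26])**.** Fix a penalty $\gamma\ge4^n$ and put
$$
|H|_C^2=\sum_{w(P)\le2}h_P^2+\gamma\sum_{w(P)\ge3}h_P^2 .
$$
A path $\dot U(t)=-iH(t)U(t)$ in $\mathcal{SU}(D)$ has length $\int|H(t)|_C\,\mathrm dt$. The **complexity distance** $d_C(\psi,\varphi)$ is the least length of a path from $\mathbb I$ to a unitary which maps $\psi$ to $\varphi$ up to phase. We write $W_1^C$ for $W_1^{d_C}$.

By compactness, the least length is attained by a geodesic. There are $m=3n+9\binom n2\le 9n^2/2$ strings of weight one or two, and we have
$$
\sum_{w(P)\le2}|h_P|\le3n|H|_C,\qquad \|H_{\rm hi}\|_\infty\le\frac{|H|_C}{\sqrt D},\qquad \|H\|_\infty\le3n|H|_C. \tag{2}
$$
Indeed, Cauchy–Schwarz gives the first bound with constant $\sqrt m$. The second follows from $\|H_{\rm hi}\|_2^2\le(D/\gamma)|H|_C^2$. Adding them gives the third, since $\sqrt m+D^{-1/2}\le3n$.

## III. Motivations and main statement

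Let $\rho,\sigma$ be independent random states on $\mathbb C^D$, where $D\ge2$, with auxiliary dimension $s=D^c$. The transition of [BF26] consists of two estimates. In the high-rank regime $c>1$, for any bounded metric $d$ and any $\beta>0$,
$$
\Pr\left[W_1^d(\rho,\sigma)\ge\beta D^{-(c-3)/2}\operatorname{diam}_d\right]\le\beta^{-2}. \tag{3}
$$
This is used there to show that $\mathbb E\,W_1^C=O(2^{-(c-9)n/3})$ for $c>9$. In the low-rank regime $0\le c<1$, with $D=2^n$, $\delta>0$, $0<\epsilon<\frac12$ and a constant $\kappa$,
$$
\Pr\left[W_1^C(\rho,\sigma)\le\frac{\kappa\epsilon^{2/3}}{n}\left(\frac{2^{(1-\delta)n}}{\operatorname{poly}(n,\log\epsilon^{-1})}\right)^{1/3}\right]\le e^{-\Omega(2^n\log(1/(2\epsilon)))}. \tag{4}
$$
We prove the following stronger form.

**Theorem 3.** *Let $\rho,\sigma$ be independent random states on $\mathbb C^D$ with auxiliary dimension $s$.*

1. *For every bounded metric $d$,*
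$$
\mathbb E\left[W_1^d(\rho,\sigma)^2\right]\le\frac{2D^2}{s}\operatorname{diam}_d^2 .
$$
2. *Let $D=2^n$, $s\le D/4$ and $K=9n^2$. For every $t>0$,*
$$
\Pr\left[W_1^C(\rho,\sigma)<t\sqrt{\frac{D}{K\ln K}}\right]\le(10^4t)^{D/2}.
$$

Since $2D^2\le D^3$, the first part and Markov's inequality give (3). To obtain (4), note that $s\le D/4$ for large $n$, and take $t=10^{-4}\epsilon^{2/3}$ in the second part. The threshold in (4) is $O(\epsilon^{2/3}D^{1/3})$, so for large $n$ it lies below ours, uniformly in $\epsilon$ and $\delta$. The probability is then at most $\epsilon^{D/3}$, as required.

To interpret the theorem we record two bounds on the diameter, neither of which enters its proof:
$$
\operatorname{diam}_{d_C}\le8\pi D,\qquad \operatorname{diam}_{d_C}\le\pi\sqrt{\gamma/(2D)}. \tag{5}
$$
For the first, any $n$-qubit pure state can be mapped to any other, up to phase, by fewer than $2^{n+3}$ one- and two-qubit gates [MVBS05]. Each gate is, up to phase, $e^{-iH}$ with $|H|_C\le\pi$. For the second, rotate in the plane of the two states, using a Hamiltonian with nonzero eigenvalues $\pm\theta$, where $\theta\le\pi/2$.

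The first part of Theorem 3 therefore gives $\mathbb E\,W_1^C=O(2^{-(c-4)n/2})$, which contains the decay quoted above. When $\gamma=O(4^n)$, the second part is optimal up to a factor $O(n\sqrt{\log n})$.

### A. Other approaches

We know of no proof of the transition other than that of [BF26]. The table compares the ingredients.

| Step | In [BF26] | Here |
|---|---|---|
| From paths to finitely many circuits | Geodesic approximation theorem [DN08], then Solovay–Kitaev | First-order expansion (Lemma 6) |
| Separating the supports | Randomly rotated nets of both supports | One random vector in each (Lemma 8) |
| High-rank regime | Page's estimate and Pinsker's inequality | Average purity |
| Continuity | Spectral cut-offs and a split into good and bad plan elements | One contraction (Proposition 5) |

The averaging in Lemma 6 is the idea behind Campbell's qDRIFT compiler [Cam19] and Maurey's empirical method. Time-dependent Hamiltonians are treated in [BCS+20], and single realisations acting on a fixed state in [CHKT21]. We use it here because it discretises time and the gate set in one step, with no concentration inequality.

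For typical *unitaries*, Brown obtained exponential lower bounds from the Bishop–Gromov theorem [Bro21] and from gate counts quadratic in the path length [Bro22]. Fang found the typical distance for $\gamma=4^n$ [Fan26]. Transitions at half the system size are known for the circuit complexity of subsystems [FHKM25, HS25], which is a different quantity from $W_1^C$.

Borsoni [Bor26] obtains continuity of the convex roof in finite dimension by citing the theory of stable convex sets. Our argument is direct and also covers infinite dimension. It uses the contraction of Datta and Renner [DR09], and is in the spirit of earlier continuity proofs for convex roofs [Nie00, SH06].

## IV. General properties

We begin with the elementary properties, for completeness. The first two arguments are those of [BF26], and the third is standard for convex roofs [Uhl10]. The proof of Theorem 3 does not depend on this section.

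**Proposition 4.** *Let $d$ be a metric on $\mathbb P\mathcal H$.*

1. *$W_p^d$ is symmetric, vanishes on the diagonal and agrees with $d$ on pure states.*
2. *If $\||\psi\rangle\langle\psi|-|\varphi\rangle\langle\varphi|\|_2\le Cd(\psi,\varphi)^\alpha$ for all $\psi,\varphi$, where $0<\alpha\le1$, then $\|\rho-\sigma\|_2\le CW_p^d(\rho,\sigma)^\alpha$. In particular, $W_p^d$ is faithful.*
3. *If $\dim\mathcal H=D<\infty$ and $d$ is continuous, there is an optimal plan with at most $2D^2$ elements.*

*Proof.* Plans can be reversed, a spectral decomposition can be paired with itself, and a pure state has only the trivial decomposition. This gives the first part.

For the second, the triangle and Jensen inequalities give $\|\rho-\sigma\|_2\le C\sum_jq_jd(\psi_j,\varphi_j)^\alpha\le C\,T_p^d(Q)^{\alpha/p}$ for every plan $Q$.

For the third, the triples $(|\psi\rangle\langle\psi|,|\varphi\rangle\langle\varphi|,d(\psi,\varphi)^p)$ form a compact subset of a real affine space of dimension $2D^2-1$. Their convex hull is compact, so it contains $(\rho,\sigma,W_p^d(\rho,\sigma)^p)$. Now apply Carathéodory's theorem. ∎

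To prove continuity, we apply the same contraction to every starting point of a plan. This can only lower the weights, so the end points need no adjustment.

**Proposition 5.** *If $d$ is uniformly continuous and $1\le p<\infty$, then $W_p^d$ is uniformly continuous. Continuity here refers to the trace distance.*

*Proof.* Any two pure states are joined by at most $\lceil\pi/(2r)\rceil$ steps of trace distance at most $r$. Uniform continuity therefore gives $M=\operatorname{diam}_d^p<\infty$. Let $\omega$ be the modulus of continuity of $d^p$ in its first argument, so that $\omega(r)\to0$ as $r\to0$. For $0<r\le1$,
$$
d(\psi',\varphi)^p\le d(\psi,\varphi)^p+\omega(r)+Mr^{-2}d_1(\psi,\psi')^2. \tag{6}
$$

Let $\delta=d_1(\rho,\rho')>0$ and $R=\rho'+(\rho-\rho')_+$. Then $R\ge\rho$, $R\ge\rho'$ and $\operatorname{Tr}R=1+\delta$. As $\|\sqrt{\rho'}x\|\le\|\sqrt Rx\|$ for all $x$, there is a contraction $G$ with $G\sqrt R=\sqrt{\rho'}$. It satisfies $G\rho G^\dagger\le GRG^\dagger=\rho'$. The Hermitian part of $\mathbb I-G$ is positive and $\sqrt R\ge\sqrt{\rho'}$, so
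$$
1-\operatorname{Re}\operatorname{Tr}[G\rho]\le\operatorname{Re}\operatorname{Tr}[(\mathbb I-G)R]=1+\delta-\operatorname{Tr}\big[\sqrt{\rho'}\sqrt R\big]\le\delta .
$$

Given a plan $Q$ between $\rho$ and $\sigma$, put $q_j'=q_j\|G\psi_j\|^2\le q_j$ and $\psi_j'=G\psi_j/\|G\psi_j\|$, omitting zero terms. The triples $(q_j',\psi_j',\varphi_j)$ have marginals at most $\rho'$ and $\sigma$. They can therefore be completed to a plan between $\rho'$ and $\sigma$ at extra cost at most $M\ell$, where $\ell=1-\sum_jq_j'$. Jensen's inequality controls the missing mass and the displacement together:
$$
\ell+\sum_jq_j'\,d_1(\psi_j,\psi_j')^2=1-\sum_jq_j|\langle\psi_j|G|\psi_j\rangle|^2\le1-|\operatorname{Tr}[G\rho]|^2\le2\delta .
$$
By (6), the new plan costs at most $T_p^d(Q)+\omega(r)+2M\delta/r^2$. Take $r=\delta^{1/4}$, optimise over $Q$, and exchange the roles of $\rho$ and $\rho'$ to get
$$
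\left|W_p^d(\rho,\sigma)^p-W_p^d(\rho',\sigma)^p\right|\le\omega(\delta^{1/4})+2M\sqrt\delta .
$$
Symmetry handles the second argument, and $x\mapsto x^{1/p}$ is uniformly continuous. ∎

## V. Special instance: complexity geometry

The following lemma replaces both the geodesic approximation theorem and the Solovay–Kitaev theorem. Its gate set has at most $9n^2$ elements and does not depend on the two states.

**Lemma 6.** *Let $L>0$, let $N\ge1$ be an integer, and put $\tau=3nL/N$. If $d_C(\psi,\varphi)\le L$, then some product $V$ of $N$ gates from $\{e^{\pm i\tau P}:1\le w(P)\le2\}$ satisfies*
$$
|\langle\varphi|V|\psi\rangle|\ge1-\frac{9n^2L^2}{N}-\frac{L}{\sqrt D}.
$$

*Proof.* Parametrise a minimising path $U(t)$ on $[0,N]$ at constant speed, so that $|H(t)|_C\le L/N$. Put
$$
U_k=U(k)U(k-1)^\dagger,\qquad A_k=\int_{k-1}^kH_{\rm lo}(t)\,\mathrm dt .
$$
By (2) we have $\|H(t)\|_\infty\le\tau$. Iterating the integral form of $\dot U=-iHU$ once shows that $U_k$ is within $\tau^2/2$ of $\mathbb I-i\int_{k-1}^kH(t)\,\mathrm dt$. The bound on $H_{\rm hi}$ in (2) then gives
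$$
\|U_k-(\mathbb I-iA_k)\|_\infty\le\frac{\tau^2}2+\frac{L}{N\sqrt D}.
$$

Again by (2), the absolute values of the Pauli coefficients of $A_k$ sum to at most $\tau$. So $A_k$ is a convex combination of the operators $\pm\tau P$ with $1\le w(P)\le2$. Let $M_k$ be the same convex combination of the gates $e^{\mp i\tau P}$. Since $|e^{ix}-1-ix|\le x^2/2$,
$$
\|M_k-(\mathbb I-iA_k)\|_\infty\le\frac{\tau^2}{2} .
$$
All the $U_k$ and $M_k$ are contractions, so the errors add:
$$
\|U(N)-M_N\cdots M_1\|_\infty\le N\tau^2+\frac{L}{\sqrt D}.
$$
As $|\langle\varphi|U(N)|\psi\rangle|=1$, the claimed inequality holds with $M_N\cdots M_1$ in place of $V$. This operator is a convex combination of products of $N$ gates, so the inequality holds for one of those products. ∎

In the other direction, the maximally mixed state is cheap to reach from anywhere. This comes from the Pauli twirl, familiar as the quantum one-time pad [AMTW00]. We need it only to locate the threshold in Sec. VI C.

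**Lemma 7.** *Every state $\xi$ has $W_1^C(\xi,\mathbb I/D)\le\frac\pi2\sqrt n$. If $\rho,\sigma\ge(1-u)\mathbb I/D$ with $0<u\le\frac12$, then $W_1^C(\rho,\sigma)\le\pi u\sqrt n$.*

*Proof.* A Pauli string $P$ equals $e^{-iH}$ up to phase, where $H$ is $\pi/2$ times the sum of its non-identity single-qubit factors. Thus $d_C(\psi,P\psi)\le\frac\pi2\sqrt n$. Write $\xi=\sum_j\lambda_j|\psi_j\rangle\langle\psi_j|$. Since $4^{-n}\sum_PP\xi P=\mathbb I/D$, the triples $(4^{-n}\lambda_j,\psi_j,P\psi_j)$ form a plan, which proves the first claim.

For the second, write $\rho=(1-u)\mathbb I/D+u\rho'$ and $\sigma=(1-u)\mathbb I/D+u\sigma'$ with states $\rho',\sigma'$. Apply joint convexity to
$$
(\rho,\sigma)=(1-2u)\,(\mathbb I/D,\mathbb I/D)+u\,(\rho',\mathbb I/D)+u\,(\mathbb I/D,\sigma').\qquad∎
$$

## VI. Results for random quantum states

### A. High rank

As in [BF26], we leave a common multiple of the identity in place. A second moment is enough to bound what remains.

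*Proof of Theorem 3, part 1.* Let $\eta=\max\{\|D\rho-\mathbb I\|_\infty,\|D\sigma-\mathbb I\|_\infty\}$. If $\eta<1$, both states dominate $(1-\eta)\mathbb I/D$, so only mass $\eta$ has to move. Hence $W_1^d(\rho,\sigma)\le\eta\operatorname{diam}_d$, a bound which is trivial when $\eta\ge1$.

A uniform unit vector $\Psi\in\mathbb C^{Ds}$ has $\mathbb E|\Psi\rangle\langle\Psi|^{\otimes2}=(\mathbb I+\mathbb F)/(Ds(Ds+1))$, where $\mathbb F$ is the swap. Pairing this with the swap of the two copies of $\mathbb C^D$ gives Lubkin's formula [Lub78],
$$
\mathbb E\operatorname{Tr}\rho^2=\frac{D+s}{Ds+1}\le\frac1s+\frac1D .
$$
Therefore $\mathbb E\eta^2\le2\,\mathbb E\|D\rho-\mathbb I\|_2^2=2(D^2\,\mathbb E\operatorname{Tr}\rho^2-D)\le2D^2/s$. ∎

### B. Low rank

We first show that two random subspaces rarely come close.

**Lemma 8.** *Let $E,F$ be independent uniformly random $s$-dimensional subspaces of $\mathbb C^D$, and let $0<r\le\frac13$. The probability that there are unit vectors $\psi\in E$ and $\varphi\in F$ with $d_1(\psi,\varphi)\le r$ is at most $9^Dr^{2D-4s}$.*

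*Proof.* Call this event $\mathcal B$. Given $E$ and $F$, draw independent uniform unit vectors $x\in E$ and $y\in F$. Suppose $\mathcal B$ holds, with witnesses $\psi,\varphi$. By (1), with conditional probability $r^{4(s-1)}$ we have both $d_1(x,\psi)\le r$ and $d_1(y,\varphi)\le r$, and hence $d_1(x,y)\le3r$. Unconditionally, $x$ and $y$ are independent uniform unit vectors in $\mathbb C^D$. A second use of (1) gives
$$
\Pr[\mathcal B]\,r^{4(s-1)}\le\Pr[d_1(x,y)\le3r]=(3r)^{2(D-1)}.\qquad∎
$$

A union bound now finishes the proof.

*Proof of Theorem 3, part 2.* We may assume $t<10^{-4}$. The hypothesis $s\le D/4$ forces $n\ge2$, so $K\le e^D$. Set
$$
L=t\sqrt{\frac D{K\ln K}},\qquad N=\left\lceil\frac D{\ln K}\right\rceil .
$$
For these values Lemma 6 involves at most $K^N\le Ke^D\le e^{2D}$ products, and its error term is $KL^2/N+L/\sqrt D\le t^2+t/2\le t$.

Let $E$ and $F$ be the supports of $\rho$ and $\sigma$. Every element of a plan has $q_j|\psi_j\rangle\langle\psi_j|\le\rho$, so $\psi_j\in E$, and likewise $\varphi_j\in F$. If $W_1^C(\rho,\sigma)<L$, there are therefore $\psi\in E$ and $\varphi\in F$ with $d_C(\psi,\varphi)<L$. By Lemma 6, one of the products $V$ has $|\langle\varphi|V|\psi\rangle|\ge1-t$, and so $d_1(V\psi,\varphi)\le\sqrt{2t}$.

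For each fixed $V$, the subspaces $VE$ and $F$ are independent and uniform. Lemma 8 with $r=\sqrt{2t}$, together with $D-2s\ge D/2$, gives
$$
\Pr\left[W_1^C(\rho,\sigma)<L\right]\le e^{2D}\,9^D(2t)^{D-2s}\le(162e^4t)^{D/2}\le(10^4t)^{D/2}.\qquad∎
$$

### C. Location of the threshold

The transition of [BF26] is now proved. Lemma 7 lets us go further and extend the high-rank regime to every $c>1$. The spectral estimate we use is of a standard kind [HLW06], and we include its proof.

**Proposition 9.** *Let $\rho,\sigma$ be as in Theorem 3, with $D=2^n$ and $s\ge256D$. Then*
$$
\Pr\left[W_1^C(\rho,\sigma)>8\pi\sqrt{nD/s}\right]\le e^{-2D}.
$$
*In particular, $\mathbb E\,W_1^C(\rho,\sigma)=O(\sqrt n\,2^{-(c-1)n/2})$ for $s=D^c$ and every fixed $c>1$.*

*Proof.* Put $u=8\sqrt{D/s}\le\frac12$ and $X=D\rho-\mathbb I$. For a fixed unit vector $x$, the variable $\langle x|\rho|x\rangle$ has the law of $B=Y/S$. Here $S$ is a sum of $Ds$ independent standard exponential variables, and $Y$ is the sum of the first $s$. Since $S$ is independent of $B$, we have $\mathbb E[Y\mid B]=DsB$. Jensen's inequality gives
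$$
\mathbb E\,e^{\theta s(DB-1)}\le e^{-\theta s}(1-\theta)^{-s}\le e^{s\theta^2},\qquad|\theta|\le\tfrac12 .
$$
Taking $\theta=\pm u/4$ yields $\Pr[|\langle x|X|x\rangle|>u/2]\le2e^{-su^2/16}=2e^{-4D}$.

Now let $x$ be uniform and independent of $\rho$. Let $v$ be an eigenvector of $X$ whose eigenvalue has modulus $\|X\|_\infty$. By (1), with conditional probability $4^{1-D}$ we have $|\langle v|x\rangle|^2\ge\frac34$, in which case $|\langle x|X|x\rangle|\ge(\frac34-\frac14)\|X\|_\infty$. Hence
$$
\Pr[\|X\|_\infty>u]\le2\cdot4^{D-1}e^{-4D}.
$$
The same holds for $\sigma$. Outside an event of probability at most $4^De^{-4D}\le e^{-2D}$, both states dominate $(1-u)\mathbb I/D$, and Lemma 7 applies. The bound on the expectation follows from (5). ∎

## VII. Conclusion

The complexity transition for random states follows from Lemmas 6 and 8, a union bound and the average purity. Together with Proposition 9, this shows that $W_1^C$ is typically exponentially large for every $c<1$ and exponentially small for every $c>1$. Our results leave open the window $D/4<s<256D$.

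The same estimates show that $W_1^C$ violates the triangle inequality for large $n$. Two random pure states are exponentially far apart, yet each lies within $\frac\pi2\sqrt n$ of $\mathbb I/D$. That the inequality can fail for some underlying metrics was shown in [Bor26].
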